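\documentclass[pre, onecolumn, amsfonts, amssymb, amsmath]{revtex4-1}

\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{hyp}{Gap-ETH}

\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Ee}{\mathbb{E}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Dominant eigenvalues of graphs and hypergraphs are hard to approximate just below the Perron--Frobenius threshold, assuming Gap-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral clustering in hypergraphs rests on a dominant eigenvalue with a parameter $p$ that trades cluster size against density. For $p\geq 1$ a Perron--Frobenius theorem holds and the eigenvalue is easy to compute. Smaller values of $p$ select tighter clusters, but the dominant eigenvector need no longer be unique. We show that efficient approximation ends at the same point as uniqueness. Assume the gap exponential time hypothesis (Gap-ETH), and fix $k\geq2$ and a rational $p$ with $1/k<p<1$. Then no polynomial-time algorithm approximates the dominant eigenvalue, or the best cluster score, of unweighted $k$-uniform hypergraphs on $N$ vertices within a factor $N^{o(1)}$. Under the same hypothesis we determine, for all rational exponents, which injective norms of non-negative tensors admit a constant-factor approximation. In particular, the $\ell_p\to\ell_q$ norm of a $0$--$1$ matrix is hard to approximate within $N^{o(1)}$ for all rational $1<p<q<\infty$. The proof stores a Boolean assignment in the angles of weakly coupled eigenvectors that break a rotation symmetry.
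\end{abstract}

\maketitle

\section{Introduction}

Many methods for finding dense groups in a network replace a search over vertex sets by an eigenvector computation. Michoel and Nachtergaele \cite{MN} carried this approach over to arbitrary hypergraphs and used it to align and integrate biological and social networks. They score a set $X$ by the weight of the hyperedges inside it, divided by $|X|^{1/p}$, and bound the score by a nonlinear dominant eigenvalue $\lambda_p$. Their Perron--Frobenius theorem states that for $p\geq1$ a connected hypergraph has a unique non-negative dominant eigenvector.

The condition $p\geq 1$ limits what the method can see. At $p=1$ a large sparse graph scores as well as a clique of the same degree, and for $p>1$ it scores better. To prefer the clique one must take $p<1$. Uniqueness then fails \cite{Nik}, but that alone does not prevent an algorithm from finding one good cluster. The same question arises for matrices. The $\ell_p\to\ell_q$ norm of a non-negative matrix can be computed efficiently when $p\geq q$, and Bhaskara and Vijayaraghavan \cite{BV} left the hypercontractive range $p<q$ open. The inapproximability results proved since for that range \cite{BBH,BGG2} concern matrices with entries of both signs.

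Here we prove, assuming the gap exponential time hypothesis, that the Perron--Frobenius threshold is also a computational threshold. For each edge size $k\geq 2$ and each rational $p$ with $1/k<p<1$, however close to $1$, the eigenvalue $\lambda_p$ cannot be approximated in polynomial time within any factor $N^{o(1)}$. The range is exact, because a constant factor is achievable for every other $p$. We first describe dominant eigenvectors in terms of entropy (Section \ref{sec:entropy}). We then prove a hardness theorem for non-negative tensors with arbitrary rational exponents beyond the threshold (Section \ref{sec:main}) and deduce the results on clustering and biclustering (Section \ref{sec:clust}). Consequences for matrix norms, polynomials on the sphere and Markov chains follow in Section \ref{sec:appl}.

\section{Hypergraphs, tensors and approximation}
\label{sec:def}

Let $(\V,\E)$ be a hypergraph on $N$ vertices with non-negative weights $w(E)$. For $p>0$ put
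\begin{equation}\label{eq:lambda}
  \lambda_p=\max_y \sum_{E\in\E} w(E)\prod_{i\in E} y_i^{1/(p|E|)},
  \qquad
  \S_p(X)=\frac{\sum_{E\subset X}w(E)}{|X|^{1/p}},
\end{equation}
where $y$ ranges over probability vectors on $\V$. These are the eigenvalue and score of \cite{MN}, written in the variables $y_i=x_i^p$. Taking $y$ uniform on $X$ gives $\S_p(X)\leq\lambda_p$.

Two ranges of $p$ are easy. For $p\geq 1$ the sum in eq.~\eqref{eq:lambda} is concave in $y$, so convex optimization gives $\lambda_p$ to any fixed relative accuracy in polynomial time. If all edges have size $k$ and $p\leq 1/k$, all exponents are at least $1$, and $k^{-1/p}\max_E w(E)\leq\lambda_p\leq \max_E w(E)$.

A tensor of order $k$ is a function $T\geq0$ on a finite product $\Omega=\Omega_1\times\dots\times\Omega_k$. We call the $\Omega_j$ its sides and write $N=\sum_j|\Omega_j|$. For exponents $p_1,\dots,p_k\in[1,\infty]$, its injective norm is
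\begin{align*}
  \|T\|=\max\Bigl\{\sum_{x\in\Omega}T(x)\prod_j f_j(x_j)\colon \|f_j\|_{p_j}\leq 1\text{ for all }j\Bigr\}.
\end{align*}
The order and the exponents are always fixed, and finite exponents are rational. A side with $p_j=\infty$ can be summed out, and a side with $p_j=1$ can be removed by trying all basis vectors. For the remaining sides put $a_j=1/p_j\in(0,1)$. Then $\|T\|$ is the maximum of
\begin{align*}
  F(y)=\sum_{x}T(x)\prod_j y_j(x_j)^{a_j}
\end{align*}
over probability vectors $y_j$ on $\Omega_j$. This function is concave, and the norm is again easy to approximate, when
\begin{equation}\label{eq:s}
  s=\sum_{j\colon p_j>1}\frac1{p_j}
\end{equation}
is at most $1$. The Perron--Frobenius threshold is $s=1$.

We will repeatedly optimize over one side. Put $q_j=1/(1-a_j)$ and
\begin{align*}
  h_j(u)=\sum_{x\colon x_j=u}T(x)\prod_{l\neq j}y_l(x_l)^{a_l}.
\end{align*}
By H\"older's inequality,
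\begin{equation}\label{eq:holder}
  \max_{y_j}F(y)=\Bigl(\sum_{u\in\Omega_j}h_j(u)^{q_j}\Bigr)^{1/q_j},
\end{equation}
and if $h_j\neq0$ the only maximizer is $y_j\propto h_j^{q_j}$.

An algorithm approximates a quantity $Z$ within a factor $\alpha$ if its output lies between $Z/\alpha$ and $\alpha Z$. Our lower bounds rest on the following hypothesis of Dinur \cite{Din} and Manurangsi and Raghavendra \cite{MR}. Given constants $\Delta$ and $\delta$, a \emph{formula} is a Boolean formula in conjunctive normal form on $n$ variables, in which each clause has one to three literals on distinct variables and each variable lies in at most $\Delta$ clauses. It is \emph{far} if every assignment violates at least $\delta n$ clauses.

\begin{hyp}
  There are $\kappa,\delta>0$ and $\Delta$ such that no algorithm running in time $O(2^{\kappa n})$ distinguishes satisfiable formulas from far ones.
\end{hyp}

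The hypothesis is usually stated for formulas with $O(n)$ clauses. The linear-size reduction of Papadimitriou and Yannakakis \cite{PY} gives the form above, and we may take $\delta$ rational. All our reductions are deterministic.

\section{Dominant eigenvectors and entropy}
\label{sec:entropy}

In this section $k\geq2$, $0<a_j<1$ for all $j$, and tensors are strictly positive. For a probability law $\mu$ on $\Omega$ with marginals $\mu_j$, define
\begin{align*}
  \Phi_T(\mu)=H(\mu)+\Ee_\mu\log T-\sum_j a_jH(\mu_j),
\end{align*}
where $H$ is the Shannon entropy. We call $\mu$ \emph{optimal} for $T$ if it maximizes $\Phi_T$. The marginals of an optimal law play the role of the dominant eigenvector.

\begin{lem}\label{lem:entropy}
  We have $\max_\mu\Phi_T(\mu)=\log\|T\|$. An optimal law has full support and is determined by its marginals. Each of its marginals is determined by the other $k-1$.
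\end{lem}

\begin{proof}
  For probability vectors $y=(y_j)$, let $\nu_y(x)=T(x)\prod_jy_j(x_j)^{a_j}/F(y)$. Expanding the relative entropies gives
  \begin{align*}
    \Phi_T(\mu)+D_{\rm KL}(\mu\,\|\,\nu_y)=\log F(y)+\sum_ja_jD_{\rm KL}(\mu_j\,\|\,y_j).
  \end{align*}
  The choice $\mu=\nu_y$ shows that $\max\Phi_T\geq\log\|T\|$, and the choice $y_j=\mu_j$ gives the reverse inequality. The latter choice also shows that if $\mu$ is optimal, then $y=(\mu_j)$ maximizes $F$ and $\mu=\nu_y$. By the equality case of eq.~\eqref{eq:holder}, $\mu_j\propto h_j^{q_j}$. This function is strictly positive and involves only the other marginals.
\end{proof}

The product $T\otimes T'$ of two tensors of order $k$ has sides $\Omega_j\times\Omega_j'$ and entries $T(x)T'(x')$. Suppose that $(X,X')$ has law $\mu$. The chain rule for entropy gives
\begin{equation}\label{eq:chain}
  \Phi_{T\otimes T'}(\mu)=\Phi_T(\mu_X)+\Ee\,\Phi_{T'}(\mu_{X'|X})-\sum_ja_jI(X_j';X\mid X_j),
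\end{equation}
where $\mu_X$ is the law of $X$, $\mu_{X'|X}$ is the conditional law of $X'$, and $I\geq0$ is the conditional mutual information.

\begin{lem}\label{lem:product}
  We have $\|T\otimes T'\|=\|T\|\,\|T'\|$. The optimal laws for $T\otimes T'$ are exactly the products of an optimal law for $T$ and an optimal law for $T'$.
\end{lem}

\begin{proof}
  By eq.~\eqref{eq:chain}, $\Phi_{T\otimes T'}\leq\log\|T\|+\log\|T'\|$, with equality for products of optimal laws. Conversely, suppose equality holds. Then $\mu_X$ is optimal and so has full support, every $\mu_{X'|X=x}$ is optimal, and the mutual informations vanish. The last condition says that the $j$th marginal of $\mu_{X'|X=x}$ depends on $x_j$ only. By Lemma \ref{lem:entropy} this marginal is determined by the other marginals, so it also depends on $(x_l)_{l\neq j}$ only. Since $x$ ranges over the whole product $\Omega$, it is constant. This holds for every $j$, and an optimal law is determined by its marginals. Hence $\mu_{X'|X=x}$ does not depend on $x$.
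\end{proof}

\section{Hardness theorem for non-negative tensors}
\label{sec:main}

\begin{thm}\label{thm:tensor}
  Assume Gap-ETH. Fix $p_1,\dots,p_k\in[1,\infty]$, rational or infinite, such that $s>1$ in eq.~\eqref{eq:s}. For every $c$ there is an $\epsilon>0$ such that no algorithm running in time $O(N^c)$ approximates $\|T\|$ within a factor $N^\epsilon$ for all tensors with entries in $\{0,1\}$. In particular, no polynomial-time algorithm achieves a factor $N^{o(1)}$.
\end{thm}

Sides with $p_j\in\{1,\infty\}$ can be taken to be single points. We therefore assume for the rest of this section that $0<a_j<1$ for all $j$, so that $k\geq 2$ and $1<s<k$.

The proof has three steps. We first build a small tensor, a \emph{rotor}, whose dominant eigenvector can point in any of $D$ directions. We then couple $d$ rotors weakly, so that their directions encode an assignment to a formula with many more than $d$ variables. The resulting tensor has sides of size $D^d$, which is too large to be useful. The last step shrinks the sides to $C_0^d$, where $C_0$ does not depend on $D$. This is possible because the range of the rotor's entries does not depend on $D$.

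\subsection{A rotor with bounded entries}

\begin{lem}\label{lem:rotor}
  There is an integer $K$, depending only on the exponents, with the following property. For every prime $D\geq K$ there are a tensor $B\colon\Zz_D^k\to\{1,K\}$ and a function $\xi\colon\Zz_D^k\to\mathbb{C}$ such that
  \begin{enumerate}
  \item $|\Ee_\nu\xi|\leq1$ for every law $\nu$ that is optimal for $B$;
  \item every $D$th root of unity equals $\Ee_\nu\xi$ for some optimal $\nu$.
  \end{enumerate}
\end{lem}

\begin{proof}
  Since $s>1$, we can choose an integer $\ell$ with $\ell^{s-1}>1+3^{k-1}$. Put $K=\ell^{k-1}$. Let $B(x)=K$ if all pairwise cyclic distances between $x_1,\dots,x_k$ are less than $D/\ell$, and let $B(x)=1$ otherwise.

  At most $3D/\ell$ points lie within that distance of $x_1$. If all $y_j$ are uniform, we therefore have
  \begin{align*}
    F(y)\leq D^{k-s}\bigl(1+K(3/\ell)^{k-1}\bigr)=D^{k-s}(1+3^{k-1}).
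  \end{align*}
  If instead all $y_j$ are uniform on the same $\lceil D/\ell\rceil$ consecutive points, then $F(y)\geq K(D/\ell)^{k-s}=D^{k-s}\ell^{s-1}$, which is larger. So an optimal law has a non-uniform marginal. There are thus an index $j$ and a frequency $t\neq0$ in $\Zz_D$ such that $\chi(x)=e^{2\pi i t x_j/D}$ has non-zero mean under some optimal law.

  The set of optimal laws is compact. Let $\nu^*$ maximize $|\Ee_\nu\chi|$ over it, and put $\xi=\chi/\Ee_{\nu^*}\chi$. This gives the first property. The tensor $B$ is invariant under adding the same $u\in\Zz_D$ to all coordinates. The corresponding translate of $\nu^*$ is therefore optimal, and it gives $\xi$ the mean $e^{2\pi i t u/D}$. Since $D$ is prime, this gives the second property.
\end{proof}

This is the only place where $s>1$ is used.

\subsection{Storing a formula in weakly coupled rotors}
\label{sec:couple}

We will read bits from products of distinct rotors, because such products have a simple mean under a product law. The next lemma, proved in Appendix \ref{app:code}, shows that any prescribed number of bits per rotor can be stored in this way.

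\begin{lem}\label{lem:code}
  For every integer $\rho\geq1$ and every $\eta>0$ there are integers $L$ and $m\geq\rho L$ and sets $A_1,\dots,A_m\subset\{1,\dots,L\}$ with the following property for all sufficiently large $D$. For every $b\in\{\pm1\}^m$ there are $D$th roots of unity $\zeta_1,\dots,\zeta_L$ such that
  \begin{align*}
    \Bigl|\prod_{i\in A_l}\zeta_i-b_l\Bigr|\leq\eta\qquad(l=1,\dots,m).
  \end{align*}
\end{lem}

Fix $\rho\geq2$ and $\eta=\delta/(8\Delta)$. Take $L$, $m$, the sets $A_l$ and a prime $D\geq K$ from Lemma \ref{lem:code}, and then $B$ and $\xi$ from Lemma \ref{lem:rotor}. None of these depends on the formula.

Given a formula, color its variables greedily with $2\Delta+1$ colors so that variables in a common clause get different colors. Split each color class into groups of $m$ variables, with at most one smaller group per class. Give each group its own \emph{block} of $L$ \emph{sites}, and give the $l$th variable $v$ of the group the copy $A(v)$ of $A_l$ in that block. The variables of any one clause then have disjoint sets $A(v)$. We allow a bounded number of additional blocks without variables. The total number of sites is $d\leq n/\rho+O(1)$, so
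\begin{equation}\label{eq:d}
  d\leq 2n/\rho\leq n
\end{equation}
for large $n$.

An entry of $B^{\otimes d}$ is indexed by $x=(x^1,\dots,x^d)$, with one point $x^i\in\Zz_D^k$ for each site. Define
\begin{align*}
  \sigma_v(x)=\re\prod_{i\in A(v)}\xi(x^i).
\end{align*}
Write truth values as $\pm1$, and let $e_{C,v}$ be the value of $v$ that satisfies the clause $C$. The multilinear polynomial
\begin{align*}
  P_C(b)=\prod_{v\in C}\frac{1-e_{C,v}b_v}{2}
\end{align*}
is the indicator that $C$ is violated, and it takes values in $[0,1]$ on $[-1,1]^n$. For a small constant $\gamma>0$, put
\begin{equation}\label{eq:T}
  T(x)=e^{-\gamma U(x)}\prod_{i=1}^dB(x^i),\qquad U(x)=\sum_CP_C(\sigma(x)).
\end{equation}
The values of $\sigma_v$ and of $P_C(\sigma)$ lie in a finite set that does not depend on the formula. Let $M$ be an upper bound for $|P_C(\sigma)|$.

\begin{prop}\label{prop:gap}
  There is a $\gamma_0>0$, independent of the formula and of the number of additional blocks, such that for $0<\gamma\leq\gamma_0$,
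  \begin{align*}
    \log\|T\|&\geq d\log\|B\|-\tfrac14\gamma\delta n &&\text{if the formula is satisfiable},\\
    \log\|T\|&\leq d\log\|B\|-\tfrac34\gamma\delta n &&\text{if the formula is far}.
  \end{align*}
\end{prop}

\begin{proof}
  We have $\Phi_T(\mu)=\Phi_{B^{\otimes d}}(\mu)-\gamma\Ee_\mu U$. Suppose the sites are independent and $\xi$ has mean $z_i$ at site $i$. Since the sets $A(v)$, $v\in C$, are disjoint,
  \begin{equation}\label{eq:indep}
    \Ee P_C(\sigma)=P_C(b(z)),\qquad b_v(z)=\re\prod_{i\in A(v)}z_i.
  \end{equation}

  Assume first that the formula is satisfiable. In each block, apply Lemma \ref{lem:code} to a satisfying assignment, and give site $i$ an optimal law for $B$ under which $\xi$ has mean $\zeta_i$. Let $\mu$ be the product of these laws. In each $P_C(b(\zeta))$, one factor is at most $\eta/2$ and all factors lie in $[0,1]$. There are at most $\Delta n$ clauses, so $\Ee_\mu U\leq\delta n/4$. The first inequality follows.

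  Now assume that the formula is far. Let $\mu$ be optimal for $T$ and let $X$ have law $\mu$. We decode a random fractional assignment from $X$. Put
  \begin{align*}
    z_i=\Ee\bigl[\xi(X^i)\bigm| X^{i'},\ i'\neq i\bigr],
  \end{align*}
  and let $\tilde b_v$ be the point of $[-1,1]$ nearest to $b_v(z)$. A multilinear function on a cube attains its minimum at a corner. Hence, for every value of $X$,
  \begin{equation}\label{eq:far}
    \sum_CP_C(\tilde b)\geq\delta n.
  \end{equation}
  It remains to compare $P_C(\tilde b)$ with $P_C(\sigma)$.

  Fix a clause $C$ and let $S=\bigcup_{v\in C}A(v)$. For a law $\nu$ on the sites of $S$, define its deficit by
  \begin{align*}
    \dfc(\nu)=|S|\log\|B\|-\Phi_{B^{\otimes S}}(\nu)\geq0.
  \end{align*}
  Let $\nu_S$ be the conditional law of $(X^i)_{i\in S}$ given the sites outside $S$. It is random, and it has full support by Lemma \ref{lem:entropy}. Let $\mu'$ be obtained from $\mu$ by replacing the sites in $S$ with an independent sample from an optimal law for $B^{\otimes S}$. By eq.~\eqref{eq:chain},
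  \begin{align*}
    \Phi_{B^{\otimes d}}(\mu')-\Phi_{B^{\otimes d}}(\mu)\geq\Ee\dfc(\nu_S).
  \end{align*}
  The set $S$ meets at most three blocks, so at most $3m\Delta$ terms of $U$ involve it. Since $\Phi_T(\mu')\leq\Phi_T(\mu)$, we obtain
  \begin{equation}\label{eq:deficit}
    \Ee\dfc(\nu_S)\leq\gamma(\Ee_{\mu'}U-\Ee_\mu U)\leq6\gamma Mm\Delta.
  \end{equation}

  For any law $\nu$ with full support on the sites of $S$, define $z_i$ for $i\in S$ as the conditional mean of $\xi(X^i)$ under $\nu$ given the other sites of $S$. Define $\tilde b_v$ for $v\in C$ from these as before, and put
  \begin{align*}
    G(\nu)=\Ee_\nu P_C(\tilde b)-\Ee_\nu P_C(\sigma).
  \end{align*}
  The function $G$ is continuous on laws with full support, and $G\leq M+1$. If $\dfc(\nu)=0$, then $\nu$ is a product of optimal laws for $B$, by Lemma \ref{lem:product}. In that case $\nu$ has full support, each $z_i$ is a constant, and $|z_i|\leq1$ by Lemma \ref{lem:rotor}. Thus $\tilde b=b(z)$, and $G(\nu)=0$ by eq.~\eqref{eq:indep}.

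  The laws with full support and $G<\eta$ therefore form an open subset of the simplex that contains every zero of the deficit. On its compact complement the deficit is at least some $c_0>0$. Consequently
  \begin{equation}\label{eq:stab}
    G(\nu)\leq\eta+\frac{M+1}{c_0}\dfc(\nu)
  \end{equation}
  for all $\nu$ with full support. Up to renaming sites, $G$ is specified by at most three of the sets $A_l$ and their signs. There are finitely many such choices, so one $c_0$ serves for all clauses of all formulas.

  For $\nu=\nu_S$ the two definitions of $z_i$ agree. Choose $\gamma_0$ so that $6\gamma_0Mm\Delta(M+1)/c_0\leq\eta$. Then eqs.~\eqref{eq:deficit} and \eqref{eq:stab} give
  \begin{align*}
    \Ee_\mu P_C(\tilde b)-\Ee_\mu P_C(\sigma)=\Ee\, G(\nu_S)\leq2\eta.
  \end{align*}
  Summing over the clauses and using eq.~\eqref{eq:far}, we find $\Ee_\mu U\geq\delta n-2\eta\Delta n=\frac34\delta n$. As $\Phi_{B^{\otimes d}}(\mu)\leq d\log\|B\|$, the second inequality follows.
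\end{proof}

\subsection{Reducing the size}

We shrink $T$ by keeping only a sample of its indices. The sample is provided by the following lemma, proved in Appendix \ref{app:sample}.

\begin{lem}\label{lem:sample}
  Let $q\geq1$, and let $\F$ be a finite set of functions from a finite set $\Sigma$ to $[1,R]$. There is a multiset $\Gamma$ of points of $\Sigma$, of size $O_q\bigl(R^{2q+2}\log(4|\Sigma|)\log(4|\F|)\bigr)$, such that
  \begin{align*}
    \tfrac12\avg_{\Sigma}h^q\leq\avg_{\Gamma}h^q\leq2\avg_{\Sigma}h^q
  \end{align*}
  for every linear combination $h$ of members of $\F$ with non-negative coefficients.
\end{lem}

\begin{prop}\label{prop:reduction}
  There is a constant $C_0$, depending only on the exponents, with the following property. For every integer $\rho\geq2$ there are a $\beta>0$ and a deterministic algorithm that maps a formula on $n$ variables, $n$ large, to a rational tensor $T'$ and a rational number $\tau$ such that
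  \begin{align*}
    \log\|T'\|&\geq\tau+\beta n&&\text{if the formula is satisfiable},\\
    \log\|T'\|&\leq\tau-\beta n&&\text{if the formula is far}.
  \end{align*}
  The sides of $T'$ have size at most $C_0^{2n/\rho}$, its entries lie between $e^{-O(n)}$ and $e^{O(n)}$, and the running time is $C_0^{2kn/\rho}n^{O(1)}$.
\end{prop}

\begin{proof}
  Let $q=\max_jq_j$ and $C_0=(2K)^{2q+3}$. In the construction of Section \ref{sec:couple}, fix a rational $\gamma\leq\gamma_0$ with $2\gamma Mm\Delta\leq\log2$. Then choose a large integer $W$. Add blocks without variables until the number of blocks is divisible by $W$, and group the blocks into \emph{cells} of $W$ blocks each. Every side of $T$ is now a product of $d/(WL)$ copies of $\Sigma=\Zz_D^{WL}$, one for each cell.

  Fix a side $j$ and a cell. Regard $T$ as a function of the corresponding coordinate in $\Sigma$, with all other coordinates held fixed, and rescale this function to have minimum $1$. Let $\F_j$ be the set of all functions obtained in this way, over all formulas, cells and values of the other coordinates. At most $Wm\Delta$ clauses involve the cell, so the members of $\F_j$ are bounded by
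  \begin{align*}
    K^{WL}e^{2\gamma MWm\Delta}\leq R:=(2K)^{WL}.
  \end{align*}
  A member of $\F_j$ is specified by the other $(k-1)WL$ coordinates in the cell and by a list of at most $Wm\Delta$ clauses. Each literal in the list is described by its sign, together with either one of the $Wm$ variable positions in the cell or one of the finitely many values that $\sigma_v$ can take outside it. Hence $\log|\F_j|=O(W\log W)$ as $W\to\infty$, while $\log|\Sigma|=O(W)$. Lemma \ref{lem:sample}, with exponent $q_j$, gives a multiset $\Gamma_j$ with
  \begin{align*}
    |\Gamma_j|\leq(2K)^{(2q+2)WL}\,O(W^2\log W)\leq C_0^{WL}
  \end{align*}
  once $W$ is large. We also require $W\geq16k/(\gamma\delta)$. The multisets $\Gamma_j$ do not depend on the formula.

  Replace each copy of $\Sigma$ in side $j$ by $\Gamma_j$, one copy at a time and for every $j$, treating repeated points as distinct indices. To follow the effect on the norm, put
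  \begin{align*}
    \|T\|_{\rm av}=\|T\|\prod_l|\Omega_l|^{a_l-1}.
  \end{align*}
  By eq.~\eqref{eq:holder},
  \begin{equation}\label{eq:av}
    \|T\|_{\rm av}=\prod_{l\neq j}|\Omega_l|^{a_l-1}\max_{(y_l)_{l\neq j}}\Bigl(\avg_{u\in\Omega_j}h_j(u)^{q_j}\Bigr)^{1/q_j}.
  \end{equation}
  Consider one replacement in side $j$. Fix $(y_l)_{l\neq j}$ and the coordinates of $u$ in all other cells. As a function of the remaining coordinate, $h_j$ is a non-negative combination of members of $\F_j$. This remains true after earlier replacements, since they only select and repeat entries of $T$. The replacement thus changes the average in eq.~\eqref{eq:av}, and so $\|T\|_{\rm av}$, by a factor of at most $2$. There are $kd/(WL)$ replacements. Writing $g=\gamma\delta n$ and using eq.~\eqref{eq:d}, we see that together they change $\log\|T\|_{\rm av}$ by at most $g/16$.

  Finally, replace the finitely many possible values of $e^{-\gamma P_C(\sigma)}$ by rational numbers, each with logarithmic error at most $\gamma\delta/(16\Delta)$. This changes the logarithm of every entry, and hence of the norm, by at most $g/16$. Call the result $T'$. Its sides have size at most $C_0^d\leq C_0^{2n/\rho}$, and each entry is a product of $O(n)$ numbers from a fixed finite list of positive rationals.

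  The logarithms of the side lengths of $T$ and $T'$ are constant multiples of $d$. By Proposition \ref{prop:gap}, there is therefore a constant $\Lambda$ such that $\log\|T'\|\geq\Lambda d-3g/8$ for satisfiable formulas and $\log\|T'\|\leq\Lambda d-5g/8$ for far ones. Choose a rational $\tilde\Lambda$ within $\beta=\gamma\delta/16$ of $\Lambda$, and put $\tau=\tilde\Lambda d-g/2$. The algorithm needs only a finite table of constants, and the stated running time follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tensor}]
  We may assume $c\geq k$. Since $C_0$ does not depend on $\rho$, we can choose $\rho$ with $C_0^{2c/\rho}<2^\kappa$. Take $\beta$ from Proposition \ref{prop:reduction}, and choose $\epsilon>0$ with $C_0^{2\epsilon/\rho}\leq e^{\beta/2}$. Suppose that an algorithm with running time $O(N^c)$ achieves the factor $N^\epsilon$.

  Given a formula, construct $T'$, and let $T_t$ be the $0$--$1$ tensor that marks its entries in $[2^t,2^{t+1})$. Only $O(n)$ of these tensors are non-zero. The norm is subadditive and monotone in non-negative entries, so
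  \begin{align*}
    \max_t2^t\|T_t\|\leq\|T'\|\leq O(n)\max_t2^t\|T_t\|.
  \end{align*}
  Running the algorithm on each $T_t$ estimates $\|T'\|$ within a factor $O(n)N^\epsilon$. Since $N\leq kC_0^{2n/\rho}$, this factor is less than $e^{3\beta n/4}$ for large $n$. Comparing the estimate with $e^\tau$ distinguishes satisfiable formulas from far ones. The total time is $C_0^{2cn/\rho}n^{O(1)}=O(2^{\kappa n})$, contradicting Gap-ETH.
\end{proof}

\section{Hardness of clustering and biclustering in hypergraphs}
\label{sec:clust}

For a directed graph, the biclustering score of \cite{MN} is
\begin{align*}
  \S_{p,q}(X,Y)=\frac{e(X,Y)}{|X|^{1/(2p)}|Y|^{1/(2q)}},
\end{align*}
where $e(X,Y)$ counts the edges from $X$ to $Y$. The corresponding dominant eigenvalue $\lambda_{p,q}$ is the norm of the adjacency matrix for the exponents $(p_1,p_2)=(2p,2q)$.

\begin{thm}\label{thm:clust}
  Assume Gap-ETH, and consider any one of the following quantities, with fixed rational parameters:
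  \begin{enumerate}
  \item $\lambda_p$ or $\max_X\S_p(X)$, for unweighted $k$-uniform hypergraphs, where $k\geq2$ and $1/k<p<1$;
  \item $\lambda_{p,q}$ or $\max_{X,Y}\S_{p,q}(X,Y)$, for unweighted directed graphs, where $p,q>1/2$ and $1/p+1/q>2$.
  \end{enumerate}
  For every $c$ there is an $\epsilon>0$ such that no algorithm running in time $O(N^c)$ approximates this quantity within a factor $N^\epsilon$.
\end{thm}

\begin{proof}
  Let $T$ be a $0$--$1$ tensor, with all $a_j\in(0,1)$, and let $T(X_1,\dots,X_k)$ be the number of ones in $X_1\times\dots\times X_k$. We first compare $\|T\|$ with
  \begin{align*}
    Z(T)=\max_{X_1,\dots,X_k}\frac{T(X_1,\dots,X_k)}{\prod_j|X_j|^{a_j}}.
  \end{align*}
  Sort the entries of a probability vector $y$ in decreasing order, and let $Y_l$ consist of the indices with ranks in $[2^l,2^{l+1})$. On $Y_l$ we have $y\leq2^{-l}\leq1/|Y_l|$. Hence $y^a\leq\sum_l|Y_l|^{-a}1_{Y_l}$, where the sum has at most $1+\log_2N$ terms. Applying this to each side gives
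  \begin{equation}\label{eq:dyadic}
    Z(T)\leq\|T\|\leq(1+\log_2N)^kZ(T).
  \end{equation}
  For $k=2$, view $T$ as a graph with edges directed from $\Omega_1$ to a disjoint set $\Omega_2$. Part 2 then follows from Theorem \ref{thm:tensor} and eq.~\eqref{eq:dyadic}.

  For part 1, take all $a_j$ equal to $a=1/(kp)$. The condition $1/k<p<1$ says exactly that $a<1$ and $s>1$. View $T$ as a $k$-partite hypergraph on the disjoint union of its sides. In eq.~\eqref{eq:lambda} it is best to give each side total mass $1/k$, so
  \begin{equation}\label{eq:partite}
    \lambda_p=k^{-1/p}\|T\|.
  \end{equation}
  This proves the claim for $\lambda_p$.

  For the score we must balance the sides. For $t=(t_1,\dots,t_k)$, replace each vertex of side $j$ by $t_j$ copies, and each hyperedge by all its copies. Let $\S(t)$ be the maximal score in the new hypergraph. By eq.~\eqref{eq:av}, copying multiplies the norm by $\prod_jt_j^{1-a}$. Eq.~\eqref{eq:partite} then gives $\S(t)\leq\|T\|\prod_jt_j^{1-a}$.

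  Conversely, let $X_1,\dots,X_k$ attain $Z(T)$, and choose powers of two $t_j$ with $N\leq t_j|X_j|<2N$. The set of all copies of vertices in $\bigcup_jX_j$ has fewer than $2kN$ elements, so
  \begin{align*}
    \S(t)\geq\frac{T(X_1,\dots,X_k)\prod_jt_j}{(2kN)^{ka}}\geq(2k)^{-ka}Z(T)\prod_jt_j^{1-a}.
  \end{align*}
  The maximum of $\S(t)\prod_jt_j^{a-1}$ over powers of two $t_j<2N$ therefore approximates $\|T\|$ within a factor $O(\log^kN)$. It involves $O(\log^kN)$ hypergraphs with at most $2N^2$ vertices each, and Theorem \ref{thm:tensor} applies.
\end{proof}

Combined with the two easy ranges in Section \ref{sec:def}, this settles constant-factor approximation for every rational $p>0$. Under Gap-ETH, the eigenvalue $\lambda_p$ of $k$-uniform hypergraphs has a polynomial-time constant-factor approximation if and only if $p\leq1/k$ or $p\geq1$. Likewise, the norm of non-negative tensors has one if and only if $s\leq1$.

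\section{Relation to previous work}

Perron--Frobenius theorems for tensors appear in \cite{Lim,FGH}, and \cite{GTH} gives a unified account. For $k$-uniform hypergraphs, $\lambda_p$ is, up to normalization, the $kp$-spectral radius studied by Nikiforov \cite{Nik}. The easy side of our classification is not new. Algorithms in the Perron--Frobenius range go back to Boyd \cite{Boyd}, with polynomial running times in \cite{BV,FG} and a recent fast algorithm for sparse matrices in \cite{PS}.

When signs are allowed, much is known beyond the threshold. Under the exponential time hypothesis, constant-factor approximation is hard for the Euclidean tensor norm \cite{HM} and for the $2\to4$ matrix norm \cite{BBH}. Bhattiprolu \textit{et al.} \cite{BGG2} proved strong inapproximability for $p\to q$ norms with $1<p<q<\infty$ and $2\notin[p,q]$. These results use weaker hypotheses than ours, but they are not statements about non-negative entries.

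For non-negative coefficients, Nesterov \cite{Nes} showed that exact maximization of a cubic form on the Euclidean sphere is NP-hard. Barak, Kelner and Steurer \cite{BKS} gave a quasi-polynomial algorithm with additive error. Polynomial-factor approximations and an integrality gap for the degree-four sum-of-squares relaxation were obtained in \cite{BGG1}. Kawase and Miyauchi \cite{KM} studied the score $\S_p$ in graphs, with an exact algorithm for $p\geq1$ and polynomial-factor approximations below. To our knowledge, constant-factor hardness has not previously been shown for non-negative matrices, or for exponents arbitrarily close to the threshold.

The closest hardness result is that of Manurangsi \cite{Man}, who showed under Gap-ETH that the densest subgraph of a prescribed size cannot be approximated within $N^{o(1)}$. In our problems the optimum ranges over all sizes, and a gap at one size need not survive. Our reduction is different from his.

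Several ingredients of the proof are borrowed. The use of coexisting phases as logical variables is the idea behind Sly's theorem on the hard-core model \cite{Sly}, and Galanis, \v{S}tefankovi\v{c} and Vigoda \cite{GSV} related such phases to maximizers of matrix norms. The entropy formula in Lemma \ref{lem:entropy} is a finite case of the duality of Carlen and Cordero-Erausquin \cite{CC}. Multiplicativity of the norm is classical, and factorization of maximizers as in Lemma \ref{lem:product} is central to Lieb's work on Gaussian kernels \cite{Lieb}. Lemma \ref{lem:code} adapts Lindstr\"om's coin-weighing construction \cite{Lin}, and Lemma \ref{lem:sample} uses Maurey's empirical method \cite{Pis}. The new step is to combine a rotor having arbitrarily many phases and bounded entries with a decoding argument and sampling. Together they let a tensor of size $N$ carry any constant multiple of $\log N$ Boolean variables.

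\section{Applications}
\label{sec:appl}

\subsection{Matrix norms and polynomials on the sphere}

In this section $p$ and $q$ denote the usual exponents of $\ell_p$ spaces. The norm $\|A\|_{p\to q}=\max_{f\neq0}\|Af\|_q/\|f\|_p$ is the injective norm for the exponents $q/(q-1)$ and $p$. For $1<p,q<\infty$ it has $s=1+1/p-1/q$, so Theorem \ref{thm:tensor} gives the following.

\begin{cor}
  Assume Gap-ETH and fix rational $1<p<q<\infty$. No polynomial-time algorithm approximates $\|A\|_{p\to q}$ within a factor $N^{o(1)}$ for all $0$--$1$ matrices $A$.
\end{cor}

This includes the $2\to4$ norm, and gives a conditional answer to the hardness question of \cite{BV} for non-negative matrices. The same conclusion holds for the Euclidean spectral norm of $0$--$1$ tensors of each order $k\geq3$, where $s=k/2$. By Theorem \ref{thm:clust} with parameter $2/k$, it also holds for the maximum on the unit sphere of a multilinear form of degree $k\geq3$ with coefficients in $\{0,1\}$.

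\subsection{Hypercontractivity of Markov chains}

Give $\{1,\dots,N\}$ the uniform probability measure. A doubly stochastic matrix $\mathsf P$ satisfies $\|\mathsf P\|_{L^p\to L^q}\geq1$, and it is called hypercontractive when equality holds. This property is hard to recognize, even when the alternative is a large violation.

\begin{cor}
  Assume Gap-ETH and fix rational $1<p\leq2\leq q<\infty$ with $p<q$. For every $c$ there is an $\epsilon>0$ such that no algorithm running in time $O(N^c)$ distinguishes $N\times N$ doubly stochastic matrices with $\|\mathsf P\|_{L^p\to L^q}=1$ from those with $\|\mathsf P\|_{L^p\to L^q}\geq N^\epsilon$.
\end{cor}

\begin{proof}
  Rescale the matrix of Proposition \ref{prop:reduction} to a rational matrix $A$ with $\|A\|_{p\to q}\geq e^{\beta n}/2$ for satisfiable formulas and $\|A\|_{p\to q}\leq2e^{-\beta n}$ for far ones. An entry larger than $1$ would reveal the answer, so assume there is none. Let $N_0$ be the size of the larger side and let $\theta=1/p-1/q$. Choose $N$ so that $N^\theta$ is an integer with $2N_0\leq N^\theta=O(N_0)$. Pad $N^{-\theta}A$ with zeros to an $N\times N$ matrix $A'$. Its row and column sums are at most $1/2$, and $\|A'\|_{L^p\to L^q}=\|A\|_{p\to q}$.

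  Let $J$ have all entries $1/N$, and put $\mathsf P=J+(I-J)A'(I-J)$. Its rows and columns sum to $1$, and $\mathsf P\geq A'$ entrywise. So $\mathsf P$ is doubly stochastic, and its norm is at least $e^{\beta n}/2$ for satisfiable formulas.

  For far formulas we use the inequality of Ricard and Xu \cite{RX}. On a probability space,
  \begin{align*}
    (\Ee f)^2+(r-1)\|f-\Ee f\|_{L^r}^2\leq\|f\|_{L^r}^2
  \end{align*}
  for $1<r\leq2$, and the reverse inequality holds for $2\leq r<\infty$. Since $\|I-J\|_{L^q\to L^q}\leq2$, we obtain, for large $n$,
  \begin{align*}
    \|\mathsf Pf\|_{L^q}^2\leq(\Ee f)^2+4(q-1)\|A\|_{p\to q}^2\|f-\Ee f\|_{L^p}^2\leq\|f\|_{L^p}^2.
  \end{align*}
  Finally, $N=O\bigl(C_0^{2n/(\rho\theta)}\bigr)$. We conclude as in Theorem \ref{thm:tensor}, choosing first $\rho$ large and then $\epsilon$ small.
\end{proof}

\section{Conclusions}

The condition $p\geq1$ enters hypergraph spectral clustering as the hypothesis of a uniqueness theorem. We have shown that, under Gap-ETH, it also marks the point where worst-case approximation breaks down. For rational $p$ between $1/k$ and $1$, neither the dominant eigenvalue nor the best cluster score can be estimated in polynomial time within a subpolynomial factor, already in ordinary graphs. The cause is the loss of uniqueness itself. Beyond the threshold, a tensor with bounded entries can have arbitrarily many dominant eigenvectors, and the choice among them can encode a hard search problem.

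The result has limits. Gap-ETH is stronger than $\mathrm P\neq\mathrm{NP}$, and our proof needs its linear gap. The exponent $\epsilon$ depends on the running-time exponent $c$ and comes from a compactness argument, so we obtain neither an explicit trade-off nor hardness for a fixed polynomial factor. The instances are also highly structured. It would be useful to find conditions, checkable on real networks, under which good clusters can still be found for $p<1$.

\appendix

\section{Storing many bits in few angles}
\label{app:code}

We prove Lemma \ref{lem:code}. Choose an integer $Q\geq\max(2,4\pi/\eta)$ and an even $r$ with $2^{r/2-1}\geq Q^{2\rho}$. Let $L=2^r$ and identify the sites with $\{0,1\}^r$. Call $J\subset\{1,\dots,r\}$ large if $|J|\geq r/2$. There are at least $L/2$ large sets.

For each large $J$ and each $t\in\{0,\dots,2\rho-1\}$, choose $Q^t$ distinct strings of even weight in $\{0,1\}^J$. Let $A_{J,t}$ be the set of sites whose restriction to $J$ is one of these strings. This gives $m\geq\rho L$ sets.

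Write $\chi_J(u)=(-1)^{\sum_{l\in J}u_l}$. The sum of $\chi_{J'}$ over $A_{J,t}$ is zero unless $J'\subset J$, as is seen by flipping a coordinate in $J'\setminus J$. For $J'=J$ the sum is $Q^t2^{r-|J|}$. For real numbers $\alpha_J$ put
\begin{align*}
  \phi_u=\sum_{J\text{ large}}\alpha_J2^{|J|-r}\chi_J(u).
\end{align*}
Then
\begin{equation}\label{eq:triangular}
  \sum_{u\in A_{J,t}}\phi_u=Q^t\alpha_J+R_{J,t},
\end{equation}
where $R_{J,t}$ depends only on the $\alpha_{J'}$ with $J'\subsetneq J$.

Given signs $b_{J,t}$, we want eq.~\eqref{eq:triangular} to be close to $(1-b_{J,t})/4$ modulo $1$. Choose the $\alpha_J$ in order of increasing $|J|$. When $J$ is reached, let $\psi_t\in[0,1)$ be the fractional part of $(1-b_{J,t})/4-R_{J,t}$, and set
\begin{align*}
  \alpha_J=\sum_{t=0}^{2\rho-1}\lfloor Q\psi_t\rfloor Q^{-t-1}.
\end{align*}
The fractional part of $Q^t\alpha_J$ has the same first digit in base $Q$ as $\psi_t$, so the two differ by less than $1/Q$.

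For $D\geq QL$, round each $\phi_u$ to the nearest multiple $\phi'_u$ of $1/D$. This changes each sum in eq.~\eqref{eq:triangular} by at most $1/Q$. The roots of unity $\zeta_u=e^{2\pi i\phi_u'}$ then satisfy $|\prod_{u\in A_{J,t}}\zeta_u-b_{J,t}|\leq4\pi/Q\leq\eta$. \qed

\section{Proof of the sampling lemma}
\label{app:sample}

We prove Lemma \ref{lem:sample} using Hoeffding's inequality \cite{Hoe}. It states that an average of $t$ independent variables with values in $[0,R]$ deviates from its mean by more than $\alpha$ with probability at most $2e^{-2t\alpha^2/R^2}$.

By scaling, we may assume that $h$ is a convex combination of members of $\F$, so that $1\leq h\leq R$. Put $\alpha=1/(8q)$ and $t=\lceil R^2\alpha^{-2}\log(4|\Sigma|)\rceil$. Draw $t$ members of $\F$ independently, with the probabilities given by the combination. By Hoeffding's inequality and a union bound over $\Sigma$, some outcome has an average $h'$ with $|h'-h|\leq\alpha$ everywhere. Therefore
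\begin{equation}\label{eq:net}
  \tfrac78\leq(h'/h)^q\leq\tfrac87.
\end{equation}

There are at most $|\F|^t$ such averages $h'$. Let $\Gamma$ consist of $\lceil8R^{2q}t\log(4|\F|)\rceil$ independent uniform points of $\Sigma$. For each $h'$, the averages of $(h')^q$ over $\Gamma$ and over $\Sigma$ differ by more than $1/4$ with probability at most $2(4|\F|)^{-t}$. Some $\Gamma$ therefore avoids this for all $h'$. Since $h'\geq1$, the ratio of the two averages then lies in $[3/4,5/4]$. By eq.~\eqref{eq:net}, the corresponding ratio for $h$ lies between $\frac34(\frac78)^2>\frac12$ and $\frac54(\frac87)^2<2$. \qed

\begin{thebibliography}{99}

\bibitem{MN} T. Michoel and B. Nachtergaele, Alignment and integration of complex networks by hypergraph-based spectral clustering, Phys. Rev. E \textbf{86}, 056111 (2012).

\bibitem{Nik} V. Nikiforov, Analytic methods for uniform hypergraphs, Linear Algebra Appl. \textbf{457}, 455 (2014).

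\bibitem{BV} A. Bhaskara and A. Vijayaraghavan, Approximating matrix $p$-norms, in \emph{Proc. SODA} (2011); arXiv:1001.2613.

\bibitem{BBH} B. Barak, F. G. S. L. Brand\~ao, A. W. Harrow, J. Kelner, D. Steurer and Y. Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, in \emph{Proc. STOC} (2012); arXiv:1205.4484.

\bibitem{BGG2} V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani, Inapproximability of matrix $p\to q$ norms, ECCC TR18-037 (2018).

\bibitem{Din} I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC TR16-128 (2016).

\bibitem{MR} P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, in \emph{Proc. ICALP} (2017).

\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. Syst. Sci. \textbf{43}, 425 (1991).

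\bibitem{Lim} L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, in \emph{Proc. IEEE CAMSAP} (2005).

\bibitem{FGH} S. Friedland, S. Gaubert and L. Han, Perron--Frobenius theorem for nonnegative multilinear forms and extensions, Linear Algebra Appl. \textbf{438}, 738 (2013).

\bibitem{GTH} A. Gautier, F. Tudisco and M. Hein, Nonlinear Perron--Frobenius theorems for nonnegative tensors, SIAM Rev. \textbf{65}, 495 (2023).

\bibitem{Boyd} D. W. Boyd, The power method for $\ell^p$ norms, Linear Algebra Appl. \textbf{9}, 95 (1974).

\bibitem{FG} S. Friedland and S. Gaubert, Complexity of geometric programming in the Turing model and application to nonnegative tensors, arXiv:2301.10637.

\bibitem{PS} M. Pirazzini and D. A. Spielman, A fast and accurate algorithm for the $p\to q$ norm of sparse non-negative matrices, arXiv:2611.09601.

\bibitem{HM} A. W. Harrow and A. Montanaro, Testing product states, quantum Merlin--Arthur games and tensor optimization, J. ACM \textbf{60}, 3 (2013).

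\bibitem{Nes} Yu. Nesterov, Random walk in a simplex and quadratic optimization over convex polytopes, CORE Discussion Paper 2003/71.

\bibitem{BKS} B. Barak, J. Kelner and D. Steurer, Rounding sum-of-squares relaxations, in \emph{Proc. STOC} (2014); arXiv:1312.6652.

\bibitem{BGG1} V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani, Weak decoupling, polynomial folds, and approximate optimization over the sphere, in \emph{Proc. FOCS} (2017); arXiv:1611.05998.

\bibitem{KM} Y. Kawase and A. Miyauchi, The densest subgraph problem with a convex/concave size function, Algorithmica \textbf{80}, 3461 (2018).

\bibitem{Man} P. Manurangsi, Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph, in \emph{Proc. STOC} (2017).

\bibitem{Sly} A. Sly, Computational transition at the uniqueness threshold, in \emph{Proc. FOCS} (2010).

\bibitem{GSV} A. Galanis, D. \v{S}tefankovi\v{c} and E. Vigoda, Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region, J. ACM \textbf{62}, 50 (2015).

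\bibitem{CC} E. A. Carlen and D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities, Geom. Funct. Anal. \textbf{19}, 373 (2009).

\bibitem{Lieb} E. H. Lieb, Gaussian kernels have only Gaussian maximizers, Invent. Math. \textbf{102}, 179 (1990).

\bibitem{Lin} B. Lindstr\"om, On a combinatorial problem in number theory, Canad. Math. Bull. \textbf{8}, 477 (1965).

\bibitem{Pis} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle 1980--1981, expos\'e 5, \'Ecole Polytechnique.

\bibitem{RX} \'E. Ricard and Q. Xu, A noncommutative martingale convexity inequality, Ann. Probab. \textbf{44}, 867 (2016).

\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. \textbf{58}, 13 (1963).

\end{thebibliography}

\end{document}
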